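\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\setlist[enumerate]{itemsep=0ex,label=(\roman*)}
\renewcommand{\P}{\mathrm P}
\newcommand{\E}{\mathrm E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\mX}{\bm X}
\newcommand{\mx}{\bm x}
\newcommand{\mF}{\bm F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{On the exact worst-case fluctuations of the rank-based Azadkia-Chatterjee correlation coefficient}
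\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{TH} made the Azadkia-Chatterjee correlation coefficient scale invariant by building its nearest neighbor graph from coordinate-wise ranks, and left the tail behavior of the new coefficient open. For a continuous response, the original coefficient has variance $O(1/n)$. We show that, with a fixed number $d\ge2$ of covariates and a continuous response, the worst-case variance of the rank-based coefficient is of exact order $n^{-1/d}$. If the conditional law of the response is $\beta$-H\"older on the copula scale, $\beta\le 1$, the exact order is $n^{-\min\{1,(1+2\beta)/d\}}$. The upper bound comes from a sub-Gaussian inequality for the numerator, which permits arbitrary ties and gives strong consistency for every nonconstant response. The lower bound is attained by smooth densities that depend on $n$ and, up to logarithmic factors, by one fixed law with an unbounded copula density.
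\end{abstract}

\section{Introduction}

Much of the appeal of Chatterjee's rank correlation \citep{C21}, and of its multivariate extension by \citet{AC}, is that their theory asks almost nothing of the underlying distribution. Both consistently estimate the dependence measure of \citet{DSS}. The multivariate coefficient is computed from a nearest neighbor graph (NNG) of $d$ covariates. One observation has only a bounded effect on this graph, and so the coefficient fluctuates on the scale $n^{-1/2}$ in every fixed dimension.

The later theory rests on this root-$n$ scale. It includes central limit theorems under independence \citep{DGS,SDH,HH} and under dependence \citep{LH,GHL}, as well as the efficiency comparisons of \citet{DH}.

The Euclidean NNG depends on the units of the covariates. \citet{TH} removed this dependence by first replacing each covariate with its ranks, following \citet{R05}. Related uses of ranks appear in classification \citep{D78} and in information estimation \citep{PPS}. Tran and Han proved consistency in probability and, for $d\neq2$ under density assumptions, asymptotic normality under independence. Their Remark 3.1(ii) explains that almost sure convergence was out of reach for want of a tail bound, and conjectures that this gap is only technical. We know of no published variance rate or tail bound for their coefficient under general dependence.

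This paper determines the worst-case tails. Strong consistency does hold, but the inequality behind it changes: for $d\geq2$, the sample size $n$ in the exponent of the Azadkia-Chatterjee bound must be replaced by $n^{1/d}$, and this is sharp. Smoothness of the conditional law repairs only part of the loss. Over Lipschitz conditional laws, root-$n$ concentration is guaranteed for $d=2,3$ and fails for every $d\ge4$.

The reason is that a rank difference counts the observations in an entire slab of the sample space. If many points each have two almost equidistant candidate neighbors, one such count can decide $n^{1-1/d}$ of these contests at once. There is room for $n^{1/d}$ independent counts of this kind, which produces a variance of order $n^{-1/d}$. To show that nothing worse can happen, we combine a multiscale decomposition of the graph with a version of Finner's inequality \citep{F92} for samples of fixed size.

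\section{Set up and methods}

Throughout, $d\ge2$. The letters $c,C$ denote positive constants that depend only on $d$ and may change at each occurrence, and $\asymp$ means equality up to such constants. We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm.

Let $(\mX,Y)\in\R^d\times\R$. Let $F$ be the cumulative distribution function (CDF) of $Y$, and let $\mF(\mx)=(F_1(x_1),\dots,F_d(x_d))$ collect the marginal CDFs of $\mX$. Put $G(y)=\P(Y\ge y)$ and $G_{\mx}(y)=\P(Y\ge y\mid\mX=\mx)$. For nonconstant $Y$, the Dette-Siburg-Stoimenov measure is $\xi=Q/P$, where
\[
Q=\int\Var\{G_{\mX}(y)\}\dd F(y),\qquad P=\int G(y)\{1-G(y)\}\dd F(y).
\]

Given independent copies $(\mX_i,Y_i)_{i\in[n]}$, $n\geq2$, let $F_n,G_n$ and $\mF_n=(F_{n,1},\dots,F_{n,d})$ be the empirical versions of $F,G$ and $\mF$. Define
\[
D_i=\min_{j\ne i}\|\mF_n(\mX_i)-\mF_n(\mX_j)\|,
\]
and let $\cN(i)$ be the set of minimizers. Given the data, draw $N(i)$ uniformly from $\cN(i)$, independently over $i$. The coefficient of \citet{TH} is $\xi_n=Q_n/P_n$, where
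\[
Q_n=\frac1n\sum_{i=1}^n\big\{F_n(Y_i\wedge Y_{N(i)})-G_n(Y_i)^2\big\},\qquad
P_n=\frac1n\sum_{i=1}^nG_n(Y_i)\{1-G_n(Y_i)\}.
\]
We set $\xi_n=0$ if $P_n=0$. When $F$ is continuous, $P_n$ is deterministic and
\begin{equation}\label{eq:cont}
\xi_n=\frac{6n^2}{n^2-1}\,Q_n .
\end{equation}
Using the neighbors of $\mX_i$ in place of those of $\mF_n(\mX_i)$ gives the original statistics $Q_n^{\rm AC}$ and $\xi_n^{\rm AC}$. Our benchmark is the inequality of \citet[Lemma 11.9]{AC},
\begin{equation}\label{eq:AC}
\P\big(|Q_n^{\rm AC}-\E Q_n^{\rm AC}|\ge t\big)\le C\exp(-cnt^2),\qquad t>0.
\end{equation}

For $\beta,L\in[0,1]$, let $\cP(\beta,L)$ be the class of laws for which some version of $G_{\mx}$ satisfies
\[
\sup_y|G_{\mx}(y)-G_{\mx'}(y)|\le L\|\mF(\mx)-\mF(\mx')\|^\beta
\]
for all $\mx,\mx'$ in a set of full probability. We use the convention $0^0=1$, so that \emph{$\cP(0,1)$ contains every law}. The scale that governs our results is
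\[
s_n=L\,n^{-(1+2\beta)/(2d)}.
\]

\section{Theoretical guarantees and their limits}

We begin with the replacement for \eqref{eq:AC}.

\begin{theorem}\label{thm:upper}
For every law in $\cP(\beta,L)$, every $n\ge2$ and every $t>0$,
\[
\P\big(|Q_n-\E Q_n|\ge t\big)\le2\exp\Big(-\frac{ct^2}{n^{-1}+s_n^2}\Big).
\]
In particular, the bound $2\exp(-cn^{1/d}t^2)$ holds for every law. Moreover, on $\cP(\beta,L)$ we have $\P(|Q_n-Q|\ge t)\le2\exp(-cnt^2)$ whenever $t\ge CLn^{-\beta/d}$.
\end{theorem}

\begin{corollary}\label{cor:strong}
If $Y$ is not almost surely constant, then $\xi_n\to\xi$ almost surely.
\end{corollary}

Both statements allow atoms in $\mX$ and $Y$. Corollary \ref{cor:strong} confirms the conjecture in \citet[Remark 3.1(ii)]{TH}. Our next theorem shows that the term $s_n^2$ cannot be reduced.

\begin{theorem}\label{thm:lower}
Assume $n\ge C$ and $s_n\ge Cn^{-1/2}$. There is a law in $\cP(\beta,L)$, depending on $n$, such that
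\[
\inf_{a\in\R}\P\big(|\xi_n-a|\ge t\big)\ge c\exp\big(-Ct^2/s_n^2\big)\qquad\text{for all }0<t\le cLn^{-\beta/d}.
\]
This law has an infinitely differentiable density on $[0,1]^{d+1}$, and the marginals of $\mX$ are uniform.
\end{theorem}

\begin{corollary}\label{cor:var}
For $n\ge C$ and all $\beta,L\in[0,1]$,
\[
\sup\Var(\xi_n)\asymp n^{-1}+L^2n^{-(1+2\beta)/d},
\]
where the supremum is over the laws in $\cP(\beta,L)$ with continuous $F$.
\end{corollary}

\begin{remark}
\begin{enumerate}
\item With $\beta=0$ and $L=1$, the worst-case variance has order $n^{-1/d}$, and a deviation of constant size can have probability $\exp(-Cn^{1/d})$. Thus \eqref{eq:AC} is false for $Q_n$ in every dimension $d\ge2$.
\item For fixed $L>0$, the variance is $O(1/n)$ uniformly over the class if and only if $d\le1+2\beta$.
\item The marginals of $\mX$ in Theorem \ref{thm:lower} are uniform, so $\xi_n^{\rm AC}$ is exactly what $\xi_n$ would be if $\mF$ were known. The whole loss comes from estimating $\mF$. It occurs even for $d\geq3$, where the error $n^{-1/2}$ of $\mF_n$ is much smaller than the distance scale $n^{-1/d}$.
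\end{enumerate}
\end{remark}

Almost the same loss occurs under a single law, at all large sample sizes.

\begin{theorem}\label{thm:fixed}
Assume $1+2\beta<d$. There is a law in $\cP(\beta,1)$, not depending on $n$, such that
\[
\lim_{n\to\infty}\ \sup_{a\in\R}\ \P\Big(|\xi_n-a|\le n^{-(1+2\beta)/(2d)}(\log n)^{-4}\Big)=0.
\]
The marginals of $\mX$ are uniform, and $(\mX,Y)$ has a density on $[0,1]^{d+1}$ that is infinitely differentiable except at $\mx=(1,\dots,1)$.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item Under this law, $\Var(\xi_n)=n^{-(1+2\beta)/d+o(1)}$. No deterministic centering $a_n$ makes $\sqrt n(\xi_n-a_n)$ tight, even along a subsequence. Under the same law, $\xi_n^{\rm AC}$ is asymptotically normal with variance of order $1/n$ \citep[Theorem 1.1 and Proposition 1.2]{LH}.
\item The copula densities in our examples are not uniformly bounded, and we make no claim that the loss occurs over bounded copula densities. We have not optimized the power of $\log n$.
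\item The lower bounds concern random fluctuations, as measured by a standard error. They do not identify the worst-case mean squared error, which also includes the bias.
\end{enumerate}
\end{remark}

\section{The example}\label{sec:ex}

Fix an integer $m\ge2$, put $q=m^{d-1}$, and let $J\subset[0,1]$ be an interval of length $p$. We list finitely many \emph{sites}, give each a weight, and order them along each axis. The sites are:
\begin{enumerate}
\item for each $g\in[m]$ and $z=(z_2,\dots,z_d)\in[m]^{d-1}$, a \emph{triple} of sites $S^-_{g,z},S^0_{g,z},S^+_{g,z}$, each of weight $1$;
\item for each $g\in[m]$, two \emph{spacers} $T_g^-,T_g^+$, each of weight $q$;
\item for each axis, $m+1$ \emph{walls}, each of weight $20dq$;
\item three \emph{chains} $V_1,V_2,V_3$, each a list of $m$ sites of weight $q$.
\end{enumerate}
We call the sites in (ii)--(iv) \emph{auxiliary}. The total weight is $\Lambda_m=\{8m+20d^2(m+1)\}q\asymp m^d$.

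The \emph{core} of axis $1$ consists of its $m+1$ walls, with \emph{rows} $1,\dots,m$ in the gaps between them. Row $g$ is the list
\[
(S^-_{g,z})_z,\quad T_g^-,\quad (S^0_{g,z})_z,\quad T_g^+,\quad (S^+_{g,z})_z,
\]
where $z$ runs in lexicographic order all three times. The core of an axis $l\ge2$ consists of its $m+1$ walls, with \emph{layers} $1,\dots,m$ in the gaps. Layer $s$ lists the $q$ triples with $z_l=s$, keeping the three sites of each triple consecutive. The complete order on each axis is
\[
V_1,\quad\text{the core},\quad V_2,\quad\text{the remaining walls and spacers},\quad V_3,
\]
with $T_g^-$ next to $T_g^+$ on the axes $l\ge2$.

On each axis, cut $J$ into consecutive intervals in this order, giving length $pw/\Lambda_m$ to a site of weight $w$. Identify each site with the product of its $d$ intervals, and spread mass $pw/\Lambda_m$ uniformly over this cube. The resulting measure $\mu_{m,J}$ has all marginals equal to Lebesgue measure on $J$. On axis $1$, the site $S^0_{g,z}$ lies exactly halfway between $S^-_{g,z}$ and $S^+_{g,z}$. After ranking, an imbalance between the counts in $T_g^-$ and $T_g^+$ shifts all $q$ middle sites of row $g$ in the same direction.

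We next define the response. Consider the union of the sites $S^+_{g,z}$, the union of the sites $S^-_{g,z}$, and the union of all other sites with $\R^d\setminus J^d$. These three sets are at mutual distance at least $\rho=pq/\Lambda_m\asymp p/m$. Put $\alpha=c_0L\rho^\beta$. Mollifying the indicators of the $\rho/3$-neighborhoods of the first two sets gives a smooth function $\theta_{m,J}$ that equals $\alpha$, $-\alpha$ and $0$ on the three sets respectively. It is bounded by $\alpha$ and has Lipschitz constant at most $C\alpha/\rho$. For a small enough $c_0=c_0(d)\le1/2$,
\begin{equation}\label{eq:holder}
|\theta_{m,J}(\mx)-\theta_{m,J}(\mx')|\le C\alpha\min\{1,\|\mx-\mx'\|/\rho\}\le L\|\mx-\mx'\|^\beta.
\end{equation}

We say that a law on $[0,1]^{d+1}$ \emph{carries the pattern} $(m,J)$ if the following hold.
\begin{enumerate}[label=(\alph*)]
\item The vector $\mX$ has uniform marginals, and its law agrees with $\mu_{m,J}$ on $J^d$. Outside $J^d$, its coordinates are almost surely all to the left of $J$ or all to the right.
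\item Given $\mX=\mx$, the response has density $1+\theta(\mx)(2y-1)$, where $|\theta|\le1/2$ and $\theta=\theta_{m,J}$ on $J^d$.
\end{enumerate}
Under (b),
\begin{equation}\label{eq:G}
G_{\mx}(y)=1-y+\theta(\mx)\,y(1-y),\qquad 0\le y\le1.
\end{equation}

\section{Proofs}

We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, and use the standard equivalences between tail bounds, Orlicz norms and moment generating functions \citep[Sections 2.5 and 2.7]{V18}.

Replacing $\mX$ by $\mF(\mX)$ almost surely changes neither the ranks nor the conditional law of $Y$. We therefore assume that $\mX\in(0,1]^d$, that $F_l(u)\le u$ for $u\ge0$, and that the $l$th coordinate of every observation lies in
\[
\mathcal R_l=\{u\in(0,1]:F_l(u)=u\}.
\]
Let $\mu$ be the law of $\mX$ and $\langle\cdot,\cdot\rangle$ the inner product of $L^2(\mathrm dF)$. Define
\[
W_{ij}=\frac{\ind(j\in\cN(i))}{|\cN(i)|},\qquad b(\mx,\mx')=\langle G_{\mx},G_{\mx'}-G_{\mx}\rangle,\qquad b_i=\sum_jW_{ij}\,b(\mX_i,\mX_j),
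\]
and $B_n=\sum_ib_i$. Then $b_i=0$ if $D_i=0$. On $\cP(\beta,L)$ we also have $|b(\mx,\mx')|\le L\|\mx-\mx'\|^\beta$.

\subsection{Results on rank-based nearest neighbor graphs}

The first part of the next lemma is the classical cone bound. The second rests on a count of edges crossing a hyperplane, of the same order as in the separator theorem of \citet{MTTV}.

\begin{lemma}\label{lem:geom}
\begin{enumerate}
\item For any finite list of points in $\R^d$, possibly with repetitions, the matrix of uniform weights on nearest neighbors has column sums at most $C$. If the points are distinct, each is a nearest neighbor of at most $C$ others.
\item We have $\sum_{i,j}W_{ij}\|\mX_i-\mX_j\|\le Cn^{1-1/d}$. Hence $|B_n|\le CLn^{1-\beta/d}$ on $\cP(\beta,L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The other copies of a point $u$ give it total weight at most one. If $u',u''\ne u$ both have $u$ as a nearest neighbor, then $\|u'-u''\|\ge\max(\|u'-u\|,\|u''-u\|)$. They thus subtend an angle of at least $\pi/3$ at $u$, and there are at most $C$ such points.

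(ii) Put $r=n^{-1/d}$, and fix an axis $l$ and $s\in[0,1]$. We bound the total weight of the pairs $(i,j)$ with $X_{i,l}\wedge X_{j,l}\le s<X_{i,l}\vee X_{j,l}$.

If $D_i\le r$, the upper endpoint $h\in\{i,j\}$ satisfies $X_{h,l}>s$ and $F_{n,l}(X_{h,l})-F_{n,l}(s)\le r$. At most $nr$ indices $h$ do so, and by (i) these pairs have weight at most $Cnr$. If $2^{k-1}r<D_i\le2^kr$ with $k\geq1$, then $\mF_n(\mX_i)$ lies within $2^kr$ of the hyperplane $u_l=F_{n,l}(s)$. These rank vectors are $2^{k-1}r$-separated points of the unit cube, so there are at most $C(2^kr)^{1-d}$ of them.

Since $d\ge2$, summing over $k$ gives total weight at most $Cn^{1-1/d}$. Integrating over $s$ and summing over $l$ proves the first claim. The second follows from Jensen's inequality.
\end{proof}

All fluctuations beyond the root-$n$ scale come from $B_n$.

\begin{lemma}\label{lem:rem}
For every law, $\|Q_n-Q-B_n/n\|_{\psi_2}\le Cn^{-1/2}$.
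\end{lemma}

\begin{proof}
We make four replacements, each with an error of $\psi_2$-norm at most $Cn^{-1/2}$.

First, replace $F_n,G_n$ by $F,G$ in $Q_n$. The error is at most $3\sup_y|F_n(y)-F(y)|$, and the inequality of \citet{DKW} applies. Second, replace $F(Y_i\wedge Y_{N(i)})$ by $\sum_jW_{ij}F(Y_i\wedge Y_j)$, using Hoeffding's inequality given the data. Third, replace $F(Y_i\wedge Y_j)$ by its conditional mean $\langle G_{\mX_i},G_{\mX_j}\rangle$ given the covariates. By Lemma \ref{lem:geom}(i), one response changes the average by at most $C/n$, so the bounded differences inequality applies.

What remains is
\[
\frac{B_n}n+\frac1n\sum_{i=1}^n\big\{\langle G_{\mX_i},G_{\mX_i}\rangle-G(Y_i)^2\big\}.
\]
The last summands are bounded and independent with mean $Q$, and we replace their average by $Q$.
\end{proof}

\subsection{Proof of concentration and strong consistency}

For a Borel set $A$, put $T_A(\mx)=\mx$ if $\mx\in A$ and $T_A(\mx)=*$ otherwise. A statistic is \emph{$A$-local} if it is a measurable function of $(T_A(\mX_i))_{i\in[n]}$.

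The next lemma is an analogue of the inequality of \citet{F92}. That inequality does not apply directly, because the parts of a fixed-size sample in disjoint sets are dependent. We use the duality between such inequalities and subadditivity of entropy \citep{CC}.

\begin{lemma}\label{lem:finner}
Let $g_\tau$ be finitely many bounded statistics, with $g_\tau$ being $A_\tau$-local. If $w_\tau>0$ and $\sum_\tau w_\tau\ind_{A_\tau}\le1/7$ everywhere, then
\[
\log\E\exp\Big(\sum_\tau g_\tau\Big)\le\sum_\tau w_\tau\log\E\exp(g_\tau/w_\tau).
\]
\end{lemma}

\begin{proof}
Let $\pi$ be a probability measure with density $h$ with respect to $\mu$. Write $\KL$ for relative entropy, and let the subscript $A$ denote the image under $T_A$. With $\phi(u)=u\log u-u+1\geq0$,
\[
\KL(\pi_A\|\mu_A)=\int_A\phi(h)\dd\mu+\mu(A^c)\,\phi\big(\pi(A^c)/\mu(A^c)\big).
\]
Suppose $0<\mu(A)\le1/2$. Since $\phi(u)\le(u-1)^2$, the last term is at most $2\{\pi(A)-\mu(A)\}^2$. On the other hand,
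\[
\int_A\phi(h)\dd\mu\ge\mu(A)\,\phi\big(\pi(A)/\mu(A)\big)\ge\tfrac12\{\pi(A)-\mu(A)\}^2,
\]
because $u\mapsto\mu(A)\phi(u/\mu(A))$ has second derivative $1/u\ge1$ on $(0,1]$. Thus $\KL(\pi_A\|\mu_A)\le5\int_A\phi(h)\dd\mu$, which is also true when $\mu(A)=0$. The sets with $\mu(A_\tau)>1/2$ have total weight at most $2/7$, and for them we use $\KL(\pi_A\|\mu_A)\le\KL(\pi\|\mu)$. Together these bounds give
\begin{equation}\label{eq:ent}
\sum_\tau w_\tau\KL(\pi_{A_\tau}\|\mu_{A_\tau})\le\KL(\pi\|\mu).
\end{equation}

Now let $\Pi$ have density proportional to $\exp(\sum_\tau g_\tau)$ with respect to $\mu^{\otimes n}$. Let $\Pi_A$ be its image when $T_A$ is applied to each observation, and let $\pi^i$ be the conditional law of $\mX_i$ given $\mX_1,\dots,\mX_{i-1}$ under $\Pi$. The chain rule and convexity give
\[
\KL(\Pi_A\|\mu_A^{\otimes n})\le\sum_i\E_\Pi\KL(\pi^i_A\|\mu_A).
\]
Applying \eqref{eq:ent} to each $\pi^i$ yields $\sum_\tau w_\tau\KL(\Pi_{A_\tau}\|\mu_{A_\tau}^{\otimes n})\le\KL(\Pi\|\mu^{\otimes n})$. Therefore
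\[
\log\E e^{\sum_\tau g_\tau}=\sum_\tau\E_\Pi g_\tau-\KL(\Pi\|\mu^{\otimes n})
\le\sum_\tau w_\tau\big\{\E_\Pi(g_\tau/w_\tau)-\KL(\Pi_{A_\tau}\|\mu_{A_\tau}^{\otimes n})\big\}.
\]
By the Gibbs variational inequality, each expression in braces is at most $\log\E\exp(g_\tau/w_\tau)$.
\end{proof}

We deduce a bound in the spirit of the one for read-$k$ families in \citet{GLSS}.

\begin{lemma}\label{lem:read}
Let $g_\tau$ be $A_\tau$-local, with $\E\exp(|g_\tau|/a_\tau)\le e^2$ for some $a_\tau>0$. Suppose that
\[
\sum_\tau a_\tau\ind_{A_\tau}\le\kappa_1,\qquad\sum_\tau a_\tau\le\kappa_2,\qquad\sum_\tau|g_\tau|\le\kappa_2 .
\]
Then $Z=\sum_\tau(g_\tau-\E g_\tau)$ satisfies $\|Z\|_{\psi_2}\le C\sqrt{\kappa_1\kappa_2}$.
\end{lemma}

\begin{proof}
The moment assumption gives $\log\E\exp\{v(g_\tau-\E g_\tau)/a_\tau\}\le Cv^2$ for $|v|\le c$. Lemma \ref{lem:finner} with $w_\tau=a_\tau/(7\kappa_1)$ then gives $\log\E e^{uZ}\le Cu^2\kappa_1\kappa_2$ for $|u|\le c/\kappa_1$. For larger $|u|$, we have $uZ\le2|u|\kappa_2\le Cu^2\kappa_1\kappa_2$.
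\end{proof}

\begin{lemma}\label{lem:B}
On $\cP(\beta,L)$, $\|B_n-\E B_n\|_{\psi_2}\le Cns_n$.
\end{lemma}

\begin{proof}
Choose the integer $k_*\geq0$ so that $r_0=2^{-k_*}$ lies in $[n^{-1/d},2n^{-1/d})$. Put $r_k=2^kr_0$ for $0\le k\le k_*$, and $r_{-1}=0$. A distance has \emph{scale $k$} if it lies in $(\sqrt d\,r_{k-1},\sqrt d\,r_k]$. Every positive $D_i$ has exactly one scale.

\medskip\noindent\emph{Step 1: comparing ranks with positions.}
Let $\Omega$ be the event that, for every $l$ and all $u<u'$ in $\mathcal R_l$,
\begin{equation}\label{eq:omega}
\tfrac12(u'-u)-r_0\le F_{n,l}(u')-F_{n,l}(u)\le2(u'-u)+4r_0.
\end{equation}
By the quantile representation, $F_{n,l}$ agrees on $\mathcal R_l$ with the empirical CDF of $n$ uniform variables. Then \eqref{eq:omega} holds if every dyadic interval of length $r_0$ contains between $nr_0/2$ and $2nr_0$ of these variables. Since $nr_0\ge1/r_0$, Chernoff's bound gives
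\begin{equation}\label{eq:omegac}
\P(\Omega^c)\le2dr_0^{-1}e^{-nr_0/8}\le Ce^{-c/r_0},\qquad\text{so that}\qquad\|\ind_{\Omega^c}\|_{\psi_2}\le C\sqrt{r_0}.
\end{equation}

\noindent\emph{Step 2: localization.}
Fix $k$, write $r=r_k$, and partition $(0,1]^d$ into $r^{-d}$ cells of side $r$. For a cell $K$, let $K^*=I_1\times\dots\times I_d$ be its closed enlargement by $4dr$ in every coordinate direction. Each point lies in at most $C$ enlarged cells.

For $E\subset K^*$, define a statistic $f_K(E)$ as follows. Keep the rank vectors from the full sample. For each $\mX_i\in K\cap E$, recompute $D_i$ and $b_i$, allowing only observations in $E$ as neighbors. Then add up the recomputed $b_i$ for which the recomputed $D_i$ has scale $k$. An observation with no available neighbor contributes zero. Every summand is at most $CLr^\beta$ in absolute value.

On $\Omega$, every observation within rank distance $\sqrt d\,r$ of an observation in $K$ belongs to $K^*$. Hence
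\begin{equation}\label{eq:scale}
\sum_Kf_K(K^*)=\sum_{i:\,D_i\text{ has scale }k}b_i\qquad\text{on }\Omega.
\end{equation}

Let $u_l=\inf(I_l\cap\mathcal R_l)$, with $\inf\emptyset=\infty$, and define the slab
\[
H_{K,l}=\{\mx:x_l\in I_l,\ x_l>u_l\}.
\]
If $u_l$ is finite, right continuity gives $F_l(u_l)=u_l$. Thus, even in the presence of atoms,
\begin{equation}\label{eq:slab}
\mu(H_{K,l})\le|I_l|\le Cr.
\end{equation}
The difference between the $l$th ranks of two observations in $K^*$ counts only observations in $H_{K,l}$. So $f_K(K^*)$ is local for the set $K^*\cup H_{K,1}\cup\dots\cup H_{K,d}$.

We now construct a statistic $Z_k$ that equals \eqref{eq:scale} on $\Omega$ and satisfies
\begin{equation}\label{eq:Zk}
|Z_k|\le CLr^{\beta-d},\qquad\|Z_k-\E Z_k\|_{\psi_2}\le CLr^{\beta+1/2-d}.
\end{equation}

\noindent\emph{Step 3: the scales $k\ge1$.}
On $\Omega$, the rank vectors of the observations in $K$ lie in a cube of side $6r$. Those contributing to $f_K(K^*)$ are $r/2$-separated, so $|f_K(K^*)|\le CLr^\beta$ on $\Omega$. Truncate $f_K(K^*)$ at this level, which preserves locality, and let $Z_k$ be the sum over $K$. Each point belongs to at most $Cr^{1-d}$ of the sets $K^*\cup\bigcup_lH_{K,l}$. After division by $CLr^\beta$, Lemma \ref{lem:read} applies with $a_K=1$, $\kappa_1=Cr^{1-d}$ and $\kappa_2=r^{-d}$. This proves \eqref{eq:Zk}.

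\medskip\noindent\emph{Step 4: the scale $k=0$.}
Now $n\asymp r^{-d}$, and we take $Z_0=\sum_Kf_K(K^*)$. A cell may hold many contributing points, so we split its statistic further. Let $M_{K,l}$ count the observations in $K^*\cap H_{K,l}$, and let $p_{K,l}=\mu(K^*\cap H_{K,l})$. For each $K$, order the axes as $l_1,\dots,l_d$ so that $p_{K,l_1}\ge\dots\ge p_{K,l_d}$. Put
\[
E_h=K^*\setminus\bigcup_{h'>h}H_{K,l_{h'}}\quad(0\le h\le d),\qquad g_{K,h}=f_K(E_h)-f_K(E_{h-1})\quad(1\le h\le d).
\]
All observations in $E_h$ agree in the coordinates $l_{h+1},\dots,l_d$. It follows that $f_K(E_0)=0$, that $f_K(K^*)=\sum_hg_{K,h}$, and that $g_{K,h}$ is local for
\[
A_{K,h}=K^*\cup H_{K,l_1}\cup\dots\cup H_{K,l_h}.
\]

Passing from $E_h$ to $E_{h-1}$ deletes at most $M_{K,l_h}$ observations. Consider the summand of a surviving observation. It changes by at most $CLr^\beta$ times the weight that this observation gave to deleted neighbors. Indeed, either that weight is one, or the nearest neighbor distance is unchanged and only the average over tied neighbors changes. Lemma \ref{lem:geom}(i) therefore gives
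\[
|g_{K,h}|\le CLr^\beta M_{K,l_h}.
\]
Take $a_{K,h}=1+np_{K,l_h}$. The binomial moment generating function gives $\E\exp(M_{K,l_h}/a_{K,h})\le e^2$. By bounded overlap, both $\sum a_{K,h}$ and $\sum M_{K,l_h}$ are at most $Cr^{-d}$.

It remains to bound $\sum a_{K,h}\ind_{A_{K,h}}(\mx)$. At most $C$ terms have $\mx\in K^*$, and by \eqref{eq:slab} each is at most $1+Cnr$. Any other nonzero term has $\mx\in H_{K,l}$ for some $l\in\{l_1,\dots,l_h\}$, and then $a_{K,h}\le1+np_{K,l}$ by our ordering of the axes. Given $\mx$ and $l$, there are at most $C$ choices for the $l$th side of $K$. The $r^{1-d}$ cells with a given $l$th side share the same slab $H_{K,l}$. By bounded overlap and \eqref{eq:slab}, their $p_{K,l}$ sum to at most $Cr$. The total is thus at most $C(r^{1-d}+nr)\le Cr^{1-d}$, and Lemma \ref{lem:read} again gives \eqref{eq:Zk}.

\medskip\noindent\emph{Step 5: summation.}
Let $Z=\sum_kZ_k$. Since $\beta+1/2-d\le-1/2$, the bounds \eqref{eq:Zk} sum geometrically. We get $|Z|\le CLnr_0^\beta$ and $\|Z-\E Z\|_{\psi_2}\le CLnr_0^{\beta+1/2}$. By \eqref{eq:scale} and Lemma \ref{lem:geom}(ii), $|B_n-Z|\le CLnr_0^\beta\ind_{\Omega^c}$. The claim follows from \eqref{eq:omegac}, because $Lr_0^{\beta+1/2}\asymp s_n$.
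\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Lemmas \ref{lem:rem} and \ref{lem:B} give $\|Q_n-\E Q_n\|_{\psi_2}\le C(n^{-1/2}+s_n)$. The last assertion follows from Lemmas \ref{lem:geom}(ii) and \ref{lem:rem}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:strong}]
We use the approximation argument of \citet{S77}. Given $\epsilon>0$, choose a Lipschitz map $\gamma:[0,1]^d\to L^2(\mathrm dF)$ with $\E\|G_{\mX}-\gamma(\mX)\|_{L^2}\le\epsilon$. Since $|b(\mx,\mx')|\le\|G_{\mx}-G_{\mx'}\|_{L^2}$, Lemma \ref{lem:geom} yields
\[
\E|B_n|/n\le C\epsilon+C\operatorname{Lip}(\gamma)\,n^{-1/d}.
\]
Hence $\E Q_n\to Q$ by Lemma \ref{lem:rem}. Theorem \ref{thm:upper} and the Borel-Cantelli lemma give $Q_n\to Q$ almost surely. Also $P_n\to P$ almost surely, by the Glivenko-Cantelli theorem and the strong law. Finally $P>0$, because $G(Y)>0$ almost surely and $\P\{G(Y)<1\}>0$ for nonconstant $Y$.
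\end{proof}

\subsection{Proof of the lower bounds}

We will write $B_n$, conditionally, as a strictly increasing function of fair signs. The next lemma handles such functions. It uses the idea of \citet{E45} for the Littlewood-Offord problem, in the random chain form of \citet{L66}.

\begin{lemma}\label{lem:chain}
Let $f:\{-1,1\}^k\to\R$ increase by at least $\delta>0$ whenever one coordinate changes from $-1$ to $1$. Let $\varepsilon$ be uniform on $\{-1,1\}^k$, with $k\geq C$. For all $a\in\R$,
\begin{align*}
\P(|f(\varepsilon)-a|\le u\delta)&\le(2u+1)/\sqrt k&&(u>0),\\
\P(|f(\varepsilon)-a|\ge u\delta)&\ge c\exp(-Cu^2/k)&&(0<u\le k/8).
\end{align*}
\end{lemma}

\begin{proof}
Start from $(-1,\dots,-1)$ and change the coordinates in uniformly random order, obtaining $\varepsilon^{(0)},\dots,\varepsilon^{(k)}$. If $M\sim\mathrm{Bin}(k,1/2)$ is independent of this order, then $\varepsilon^{(M)}$ is uniform. At most $2u+1$ of the values $f(\varepsilon^{(j)})$ lie within $u\delta$ of $a$, and $\max_j\P(M=j)\le k^{-1/2}$. This proves the first bound.

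For $j\le k/2-u$, at least one of $f(\varepsilon^{(j)})$ and $f(\varepsilon^{(k-j)})$ is at distance $u\delta$ or more from $a$. By the symmetry of $M$, the second probability is at least $\P(M\le k/2-u)$. Stirling's formula gives the stated bound for this binomial tail.
\end{proof}

In the next three lemmas, $L>0$, the law carries the pattern $(m,J)$ of Section \ref{sec:ex}, and
\begin{equation}\label{eq:nu}
\nu:=np/\Lambda_m\in[5,\,5\cdot4^d],\qquad n\le m^{2d},\qquad m\ge C.
\end{equation}
A site of weight $w$ then holds $\nu w$ observations on average. By \eqref{eq:G},
\begin{equation}\label{eq:b}
b(\mx,\mx')=\{\theta(\mx')-\theta(\mx)\}\,\omega(\mx),\qquad\omega(\mx)=\int y(1-y)G_{\mx}(y)\dd F(y)\in\Big[\frac1{40},\frac14\Big].
\end{equation}
The lower bound on $\omega$ holds because $G_{\mx}(y)\ge(1-y)^2$ and the density of $Y$ is at least $1/2$.

Call a triple a \emph{switch} if its middle site holds exactly one observation and both other sites are occupied. Call it \emph{sparse} if it holds at most one observation in total. Let $U^\pm_{g,z}$ count the observations in sites that lie strictly between $S^0_{g,z}$ and $S^\pm_{g,z}$ on axis $1$, excluding the spacers. Each of these counts involves exactly $q-1$ sites of weight one. Call row $g$ \emph{balanced} if
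\[
\max_z|U^-_{g,z}-U^+_{g,z}|\le16\sqrt{\nu q}.
\]
Put $\Gamma=10\nu q$, and let $\cE$ be the event that all of the following hold.
\begin{enumerate}[label=(E\arabic*)]
\item Every row and layer holds at most $\Gamma$ observations. Every wall holds between $d\Gamma$ and $4d\Gamma$, every chain site between $q$ and $\Gamma$, and every union $T_g^-\cup T_g^+$ at least $\nu q$.
\item Every triple holds at most $q^{1/4}$ observations, and all $U^\pm_{g,z}$ are at least $q$.
\item Every row has at least $\nu e^{-\nu}q/2$ switches and at most $2(1+3\nu)e^{-3\nu}q$ sparse triples.
\item At least $m/2$ rows are balanced.
\end{enumerate}

\begin{lemma}\label{lem:E}
$\P(\cE^c)\le C\exp(-cm^{1/4})$.
\end{lemma}

\begin{proof}
First let the sample size be Poisson with mean $n$, so that the site counts are independent Poisson variables. A triple is then a switch with probability $\nu e^{-\nu}(1-e^{-\nu})^2$, and sparse with probability $(1+3\nu)e^{-3\nu}$. By Chernoff's bound, each of the at most $Cm^d$ requirements in (E1)--(E3) fails with probability at most $C\exp(-cq^{1/4})$.

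As $z$ varies, $U^-_{g,z}-U^+_{g,z}$ is a signed sum of four centered partial sum processes, each with variance at most $\nu q$. By Kolmogorov's inequality, each process exceeds $4\sqrt{\nu q}$ in absolute value with probability at most $1/16$. The rows are therefore balanced independently, each with probability at least $3/4$. So (E4) fails with probability at most $e^{-m/8}$.

Conditioning the sample size to equal $n$ multiplies these probabilities by at most $e\sqrt n\le em^d$. Since $q\ge m$, the claim follows.
\end{proof}

Let $\cG$ record, for each $g$, which observations fall in $T_g^-\cup T_g^+$, together with the positions of all observations outside the spacers. The event $\cE$ and the set of balanced rows are determined by $\cG$. Let $\zeta_g$ list the positions of the observations in $T_g^-\cup T_g^+$, and let $\Delta_g$ be the count in $T_g^-$ minus the count in $T_g^+$. Given $\cG$, the $\zeta_g$ are independent and they determine $B_n$.

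\begin{lemma}\label{lem:flip}
Assume that $\cE$ holds and that row $g$ is balanced. Fix $\zeta_{g'}$ for all $g'\ne g$. Replacing any $\zeta_g$ with $\Delta_g\le-32\sqrt{\nu q}$ by any $\zeta_g$ with $\Delta_g\ge32\sqrt{\nu q}$ increases $B_n$ by at least
\[
\delta:=\alpha q\,\nu e^{-\nu}/80 .
\]
\end{lemma}

\begin{proof}
In this proof, distances are between the integer rank vectors $n\mF_n(\mX_i)$, and ``neighbor'' means nearest neighbor. Call the observations in $T_g^\pm$ and in the sites $S^0_{g,z}$ \emph{moving}. No other rank vector changes. So $b_i$ can change only if $i$ is moving, or has a moving neighbor in one of the two configurations.

An observation in a triple is separated from every observation outside that triple by a wall on some axis, and hence by a distance greater than $d\Gamma$. We treat four kinds of observations.

\smallskip\emph{Observations outside $J^d$.} Such an observation is closer, in every coordinate, to the points of $V_1$ or of $V_3$ than to any moving point. Its $b_i$ does not change. For the same reason, no point of a triple has a neighbor outside $J^d$.

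\smallskip\emph{Observations in auxiliary sites.} A point of a chain site or of a spacer has another point within $\sqrt d\,\Gamma<d\Gamma$. A point of a wall has another within $Cq$, and on some axis it is separated from all triples by $V_2$, which holds at least $mq$ points. Thus every auxiliary point has its neighbors within $Cq$, and none of them lies in a triple.

If its $b_i$ changes, such a point is moving or lies within $Cq$ of a moving point in one configuration. The chains $V_1$ and $V_3$ then keep it at distance at least $mq-Cq$ from all observations outside $J^d$, in both configurations. For large $m$, its neighbors are therefore auxiliary in both. Since $\theta=0$ on auxiliary sites, $b_i=0$ in both configurations. So these terms do not change.

\smallskip\emph{Observations in triples that are not sparse.} Distances within a triple are at most $\sqrt d\,\Gamma$, so all neighbors lie in the same triple. By (E2), two points of a triple differ by at most $q^{1/4}$ on each axis $l\ge2$. On axis $1$ they differ by at most $q^{1/4}$ if they share a site, and by at least $q$ otherwise.

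It follows that a point sharing its site has its neighbors in that site. A point alone in an end site has its neighbors in the middle site if that is occupied, and otherwise in the other end site. A point alone in the middle site has only one site to choose from, unless the triple is a switch. Since $\theta$ is constant on sites, only the middle points of switches can change their $b_i$. Such a switch must be in row $g$, as the other triples contain no moving points.

For a switch $(g,z)$, the distance from the middle point to the nearest point of $S^-_{g,z}$, minus its distance to the nearest point of $S^+_{g,z}$, is within $dq^{1/4}$ of
\[
\Delta_g+U^-_{g,z}-U^+_{g,z}.
\]
The row is balanced, so the neighbors lie in $S^-_{g,z}$ before the replacement and in $S^+_{g,z}$ after it. By \eqref{eq:b}, $b_i$ increases by at least $\alpha/20$. By (E3), the total gain is at least $\alpha q\nu e^{-\nu}/40$.

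\smallskip\emph{Observations alone in their triple.} Let $i$ be alone in the triple $(g',z)$. Suppose that some triple $(g'',z)$, with $g''$ strictly between $g'$ and $g$, contains a point $j$. On axis $1$, every moving point is farther from $i$ than $j$ is, by at least $d\Gamma$. On every other axis, $i$ and $j$ share a layer and differ by at most $\Gamma$. Hence $j$ is closer to $i$ than any moving point, and $b_i$ does not change.

For each $z$, therefore, at most three such terms change. None changes unless one of the triples $(g',z)$ with $|g'-g|\le1$ is sparse. Each change is at most $\alpha/2$ by \eqref{eq:b}, because the neighbors lie in $J^d$. By (E3), the total loss is at most $9\alpha q(1+3\nu)e^{-3\nu}$.

\smallskip
For $\nu\ge5$ we have $9(1+3\nu)e^{-3\nu}\le\nu e^{-\nu}/80$. The gain thus exceeds the loss by at least $\delta$.
\end{proof}

\begin{lemma}\label{lem:anti}
Put $\sigma=Lp^{1+\beta}m^{-1/2-\beta}$. For every $a\in\R$,
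\begin{align*}
\P(|B_n/n-a|\le t)&\le Ct/\sigma+Cm^{-1/2}&&(t>0),\\
\P(|B_n/n-a|\ge t)&\ge c\exp(-Ct^2/\sigma^2)&&(0<t\le c\sigma\sqrt m).
\end{align*}
\end{lemma}

\begin{proof}
Condition on $\cG$, within $\cE$. Let $\eta_g$ be the sign of $\Delta_g$ if $|\Delta_g|\ge32\sqrt{\nu q}$, and zero otherwise. Each $\Delta_g$ is a sum of at least $\nu q$ independent fair signs. By the central limit theorem, $\P(\eta_g=1\mid\cG)=\P(\eta_g=-1\mid\cG)\ge c$. Hence, for a small constant $c_1>0$, at least $k=\lfloor c_1m\rfloor$ balanced rows have $\eta_g\ne0$, except with probability $Ce^{-cm}$.

We may generate $\zeta_g$ by drawing three candidates, one from its conditional law given each value of $\eta_g$, and then selecting among them with an independent draw of $\eta_g$. Condition further on all candidates, on all $|\eta_g|$, and on all signs except those of the first $k$ balanced rows with $\eta_g\ne0$. The remaining signs are independent and fair. By Lemma \ref{lem:flip}, $B_n$ is a function of them to which Lemma \ref{lem:chain} applies.

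Finally, $\alpha\asymp L(p/m)^\beta$ and $q/n\asymp p/m$, so $\delta\sqrt k/n\asymp\sigma$. Averaging the conditional bounds and using Lemma \ref{lem:E} completes the proof.
\end{proof}

It remains to make the densities smooth. The laws of $\mX$ used below have densities
\begin{equation}\label{eq:dens}
\sum_S\ell_S^{1-d}\prod_{l=1}^d\ind_{I_{S,l}}(x_l),
\end{equation}
where the site $S=\prod_lI_{S,l}$ has side $\ell_S$. On each axis the intervals $I_{S,l}$ partition the unit interval, and their endpoints accumulate at most at $1$. Write each indicator as a difference of two unit steps. To \emph{smooth an endpoint} $u\in(0,1)$, replace the step at $u$, wherever it occurs, by a nondecreasing $C^\infty$ step that is symmetric about $(u,1/2)$ and is unchanged outside a small neighborhood of $u$. We take these neighborhoods to be disjoint.

The modified indicators are nonnegative, keep their integrals, and still sum to one on each axis. So \eqref{eq:dens} remains a density with uniform marginals. If the neighborhoods of a set of endpoints have total length $\lambda$, smoothing those endpoints changes the law by at most $d\lambda$ in total variation. We always keep the conditional law of $Y$ unchanged.

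\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $J=[0,1]$ and the largest $m$ with $n/\Lambda_m\ge5$. For $n\geq C$, condition \eqref{eq:nu} holds and $m\asymp n^{1/d}$. Thus $\sigma\asymp s_n$ and $\sigma\sqrt m\asymp Ln^{-\beta/d}$. The law carrying the pattern $(m,J)$ lies in $\cP(\beta,L)$, by \eqref{eq:holder} and \eqref{eq:G}. By \eqref{eq:cont} and Lemmas \ref{lem:rem} and \ref{lem:anti}, for $0<t\le cLn^{-\beta/d}$,
\[
\inf_a\P(|\xi_n-a|\ge t)\ge\inf_a\P(|B_n/n-a|\ge2t)-2e^{-cnt^2}\ge ce^{-Ct^2/s_n^2}-2e^{-cnt^2}.
\]
If $t\ge s_n$ and $ns_n^2$ exceeds a large enough constant, the last term is at most half of the one before it. For $t<s_n$, use the bound at $t=s_n$, which is in the permitted range when $n\ge C$.

For the given $n$, the lower bound has a positive infimum over the range of $t$. Smooth all interior endpoints so finely that the law of the sample changes by less than half of this infimum in total variation. The new law has a $C^\infty$ density and still belongs to $\cP(\beta,L)$.
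\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:var}]
The upper bound follows from Theorem \ref{thm:upper} and \eqref{eq:cont}. If $s_n\ge Cn^{-1/2}$, the lower bound is Theorem \ref{thm:lower} at $t=s_n$. Otherwise it suffices to show that $\Var(Q_n)\ge c/n$ when $(\mX,Y)$ is uniform on $[0,1]^{d+1}$.

Condition on the graph $N$. It has at least $n/2$ undirected edges, and its degrees are at most $C$. Up to an additive constant, $Q_n=n^{-2}\sum_{i,h}\ind(Y_h\le Y_i\wedge Y_{N(i)})$. Let $\chi(y)=\sqrt2\cos(\pi y)$. The products $\chi(Y_i)\chi(Y_j)$, one for each edge $\{i,j\}$, are centered and orthonormal.

A term of $Q_n$ is uncorrelated with $\chi(Y_i)\chi(Y_j)$ unless it involves both $Y_i$ and $Y_j$. At least $n-2$ terms equal $\ind(Y_h\le Y_i\wedge Y_j)$ with $h\notin\{i,j\}$, and each has covariance $\int_0^1(\int_y^1\chi)^2\dd y=\pi^{-2}$. At most $C$ other terms involve both indices. So the covariance of $Q_n$ with each product is at least $c/n$, and Bessel's inequality gives $\Var(Q_n\mid N)\ge c/n$.
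\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Take $L=1$. For $j\ge1$, let $m_j=2^j$ and $J_j=[1-1/j,\,1-1/(j+1)]$, which has length $p_j=1/\{j(j+1)\}$. Give $\mX$ the law $\sum_j\mu_{m_j,J_j}$, and define the response by \eqref{eq:G} with $\theta=\sum_j\theta_{m_j,J_j}$. These summands have disjoint supports, so \eqref{eq:holder} gives $|\theta(\mx)-\theta(\mx')|\le2\|\mx-\mx'\|^\beta$.

Smooth all interior endpoints, in such a way that the neighborhoods of those in $J_j$ have total length at most $m_j^{-3d}$. The resulting law $\P$ has the stated regularity, and it lies in $\cP(\beta,1)$ because $y(1-y)\le1/4$. Let $\P^{(j)}$ be defined in the same way, except that the endpoints in $J_j$ are left unsmoothed. Then $\P^{(j)}$ carries the pattern $(m_j,J_j)$, and it is within $dm_j^{-3d}$ of $\P$ in total variation.

The ratio of consecutive terms of $\Lambda_{m_j}/p_j$ tends to $2^d$. So for every large $n$ there is an index $j$ for which \eqref{eq:nu} holds. For this $j$, we have $m_j\asymp(np_j)^{1/d}$ and $p_j\asymp(\log n)^{-2}$. The scale in Lemma \ref{lem:anti} then satisfies
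\[
\sigma\asymp p_j^{\,1+\beta-(1+2\beta)/(2d)}s_n\ge c\,s_n(\log n)^{-4+1/d}.
\]
Put $t_n=s_n(\log n)^{-4}$. Then $t_n/\sigma\to0$, while $nt_n^2\to\infty$ because $1+2\beta<d$. Applying \eqref{eq:cont} and Lemmas \ref{lem:rem} and \ref{lem:anti} under $\P^{(j)}$, we obtain
\[
\sup_a\P(|\xi_n-a|\le t_n)\le ndm_j^{-3d}+2e^{-cnt_n^2}+Ct_n/\sigma+Cm_j^{-1/2}\longrightarrow0.\qedhere
\]
\end{proof}

\end{document}
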